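\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\xs}{x^{\star}}
\newcommand{\ys}{y^{\star}}
\newcommand{\Lc}{\mathcal{L}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}

\title{A Self-Scaling Primal-Dual Framework for Nonsmooth Composite Convex Minimization:\\ Matching the Best Diagonal Metric in Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We propose a primal-dual method for minimizing $f(x)+g(Ax)$ that learns its own metric. Tran-Dinh, Fercoq and Cevher proved an $\mathcal{O}(1/k)$ rate for this template, with a constant that depends on weighted norms fixed before the run. For decomposable $f$ and Lipschitz $g$, our method attains, up to logarithmic factors, the infimum of their bound over all primal and dual block weights. The new constant measures $A$ on the box spanned by the starting point and the solution, instead of on a ball containing that box. In particular, only the columns in the support of a sparse solution matter. A parallel result holds for linear constraints. The method is randomized and needs no information on $A$ or on the solution. An iteration uses one Euclidean proximal step per block, polylogarithmically many matrix-vector products, and linear memory. We also exhibit problems with $N$ variables on which it needs $\mathrm{polylog}(N)$ iterations, while the earlier method needs $\Omega(\sqrt N)$ for any weights computed from $A$.
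\end{abstract}

\section{Introduction}
This paper concerns the composite convex problem
\begin{equation}\label{eq:primal}
P^{\star}:=\min_{x\in\R^n}\big\{P(x):=f(x)+g(Ax)\big\},\qquad
f(x)=\sum_{i=1}^Nf_i(x_i),\quad g(u)=\sum_{j=1}^Jg_j(u_j),
\end{equation}
where $A=[A_1,\dots,A_N]\in\R^{m\times n}$ and all $f_i$, $g_j$ are proper, closed and convex. The blocks have arbitrary sizes, and $N=J=1$ is allowed. Taking for $g$ the indicator $\delta_{\{c\}}$ gives the constrained problem
\begin{equation}\label{eq:constr}
f^{\star}:=\min_{x\in\R^n}\{f(x)\mid Ax=c\}.
\end{equation}

The ASGARD method of Tran-Dinh, Fercoq and Cevher \cite{TFC} solves both problems using proximal steps and products with $A$ and $A^\top$. Its user first selects two norms. To keep the proximal steps separable and Euclidean, one takes
\[
\norm{x}_{\mathcal X}^2=\sum_i\norm{x_i}^2/w_i,\qquad \norm{y}_{\mathcal Y}^2=\sum_jd_j\norm{y_j}^2,
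\]
with positive weights. Let $\bar L_A$ be the squared norm of $A$ for this pair, and center the method at the origin. If $g_j$ has Lipschitz constant $M_j$, the main result of \cite[Section 3.3]{TFC} states that, for any $\beta_1>0$,
\begin{equation}\label{eq:old}
P(\bar x^k)-P^\star\le\frac{\bar L_A\norm{\xs}_{\mathcal X}^2}{2\beta_1k}+\frac{2\beta_1D_{\mathcal Y}}{k+1},\qquad D_{\mathcal Y}:=\frac12\sum_jd_jM_j^2 .
\end{equation}
For \eqref{eq:constr}, with a multiplier $\ys$, it bounds the objective residual and the feasibility gap by, respectively,
\begin{equation}\label{eq:oldc}
\mathcal O\Big(\frac{\bar L_A\norm{\xs}_{\mathcal X}^2/\beta_1+\beta_1\norm{\ys}_{\mathcal Y}^2}{k}\Big)\quad\text{and}\quad
\mathcal O\Big(\frac{\bar L_A^{1/2}\norm{\xs}_{\mathcal X}+\beta_1\norm{\ys}_{\mathcal Y}}{k}\Big).
\end{equation}

The order $1/k$ is optimal in the worst case \cite{Nem92,OX}. The constant, however, can change by a power of the dimension with the weights. The best weights depend on the unknown $\xs$, so they cannot be found by preprocessing $A$. We therefore ask: ``Can one run, with nearly the same cost per iteration, achieve these bounds for all weights at once?'' We show that it can.

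\subsection{Our approach}
We measure $A$ on the box $\mathcal B:=\{u\mid\norm{u_i}\le\norm{\xs_i}\text{ for all }i\}$ through the \emph{box constants}
\begin{equation}\label{eq:nu}
\nu:=\max_{u\in\mathcal B}\sum_jM_j\norm{(Au)_j}\qquad\text{and}\qquad\nu_2:=\max_{u\in\mathcal B}\norm{Au}.
\end{equation}
Every weighted ball centered at the origin that contains $\xs$ also contains $\mathcal B$. We reach a rate governed by \eqref{eq:nu} through three ideas.

\emph{Blockwise restarts:} Each primal block accumulates its residuals. When the sum exceeds a threshold, the block restarts with a larger step size. Every restart leaves a negative term in the gap estimate.

\emph{Filtering:} Larger steps can make the iteration unstable. A randomized power method locates the responsible primal and dual blocks, and their steps are reduced. The negative terms left by the restarts pay for the reduced dual steps.

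\emph{Certified thresholds:} A threshold rises only when dual vectors $z$ with large $\norm{A_i^\top z}$ have been found. Together these vectors are small in every dual block. This bounds the thresholds in terms of $\nu$, although the method never sees $\mathcal B$.

\subsection{Our contributions}
\begin{itemize}
\item[(a)] (\emph{Theory}) For \eqref{eq:primal} we prove $P(\bar x^k)-P^\star\le\widetilde{\mathcal O}(\nu/k)$, where $\widetilde{\mathcal O}$ hides logarithms (Theorem~\ref{th:lip}). The quantity $\nu/k$ is at most the right-hand side of \eqref{eq:old} for \emph{every} $w$, $d$ and $\beta_1$. For \eqref{eq:constr}, with the Euclidean dual norm, we replace $\bar L_A^{1/2}\norm{\xs}_{\mathcal X}$ in \eqref{eq:oldc} by $\widetilde{\mathcal O}(\nu_2)$ (Theorem~\ref{th:con}).
\item[(b)] (\emph{Algorithm}) The method accesses $A$ only through products. It needs neither $\norm A$, nor a bound on $\xs$, nor the number of iterations.
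\item[(c)] (\emph{Special cases}) The rate holds in all monotone primal norms simultaneously, and it adapts to the support of $\xs$. The gain over ASGARD can be polynomial in actual iterations (Proposition~\ref{pr:sep}).
\end{itemize}
The guarantees hold with high probability, and their absolute constants are large. For $N=J=1$ the only gain is the absence of tuning. The contribution is theoretical, and we report no experiments.

\subsection{Paper organization}
Section~\ref{sec:box} studies the box constants. Section~\ref{sec:alg} presents the method and its convergence theory, and Section~\ref{sec:special} treats special instances. Earlier work is discussed in Section~\ref{sec:compare}. The technical proofs are in the appendix.

\section{The box constants and optimality characterization}\label{sec:box}

\subsection{Basic notation}
The symbol $\norm\cdot$ denotes the Euclidean norm or the spectral norm. The index $i$ refers to primal blocks and $j$ to dual blocks. The matrices $W$, $D$, $M$ are block diagonal with blocks $w_iI$, $d_jI$, $M_jI$, and $\norm y_D^2:=\ip{Dy,y}$. The letter $C$ denotes absolute constants, which may differ between occurrences. Both centers are placed at the origin. Other centers reduce to this case by translating $x$ and adding linear terms to $f$ and $g$.

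\subsection{Basic assumption}
Let $\Lc(x,y):=f(x)+\ip{Ax,y}-g^*(y)$.
\begin{assumption}\label{as:1}
The function $\Lc$ has a saddle point $(\xs,\ys)$, and no $A_i$ is zero.
\end{assumption}
The first condition follows from the standing assumption of \cite{TFC}. The second only excludes blocks that decouple from the problem. We fix any saddle point. It satisfies $-A_i^\top\ys\in\partial f_i(\xs_i)$ and
\[
\Lc(\xs,y)\le P^\star\le\Lc(x,\ys)\qquad\text{for all }x,y.
\]

\subsection{Properties of the box constants}
A norm $\norm\cdot_\circ$ is \emph{monotone} if $\norm u_\circ\le\norm x_\circ$ whenever $\norm{u_i}\le\norm{x_i}$ for all $i$. The next lemma is proved in Appendix~\ref{ap:box}.

\begin{lemma}\label{le:box}
\begin{itemize}
\item[(a)] For all weights, $\nu\le(2\bar L_AD_{\mathcal Y})^{1/2}\norm{\xs}_{\mathcal X}$ and $\nu_2\le\norm{AW^{1/2}}\norm{\xs}_{\mathcal X}$. Hence $\nu/k$ is at most the right-hand side of \eqref{eq:old}.
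\item[(b)] For every monotone norm, $\nu\le\norm{\xs}_\circ\max_{\norm u_\circ\le1}\sum_jM_j\norm{(Au)_j}$.
\item[(c)] If finitely many vectors $z^l\in\R^m$ satisfy $\sum_l\norm{z_j^l}^2\le\mu M_j^2$ for all $j$, then
\[
\sum_i\norm{\xs_i}\Big(\sum_l\norm{A_i^\top z^l}^2\Big)^{1/2}\le C\nu\sqrt{\mu\log(2J)}.
\]
\end{itemize}
\end{lemma}

\section{The self-scaling primal-dual algorithm}\label{sec:alg}
The inputs are a failure probability $\alpha\in(0,1)$ and a number $\varepsilon>0$. Taking $\varepsilon$ small costs only logarithmic factors. There are two modes.
\begin{itemize}
\item[(L)] For \eqref{eq:primal} with each $g_j$ being $M_j$-Lipschitz, $M_j>0$, set $H_0:=2^{28}$.
\item[(C)] For \eqref{eq:constr}, choose any $\beta>0$ and set $J:=1$, $M_1:=\sqrt{\varepsilon/\beta}$, $H_0:=\infty$.
\end{itemize}

\subsection{The method}
Primal block $i$ stores a step size $w_i$, a threshold $s_i$, a residual sum $\theta_i$, and counters $\chi_i$, $h_i$. Dual block $j$ stores an inverse step size $d_j$ and a counter $\psi_j$. From their current values we define
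\[
b_i:=w_is_i^2,\qquad a_j:=d_jM_j^2,\qquad H:=H_0\big(1+\max_ih_i\big)^2,\qquad K:=2D^{-1/2}AW^{1/2}.
\]
The weights change through three operations.
\begin{itemize}
\item To \emph{restart} primal block $i$, set $\theta_i\gets0$ and $w_i\gets16w_i$.
\item To \emph{damp} primal block $i$, set $w_i\gets w_i/256$, $s_i\gets16s_i$, $h_i\gets h_i+1$ and $\chi_i\gets0$. This leaves $b_i$ unchanged.
\item To \emph{charge} $z\in\R^m$, add $\norm{z_j}^2/(HM_j^2)$ to each $\psi_j$. Then \emph{damp} every dual block with $\psi_j\ge1$ by setting $d_j\gets256d_j$ and $\psi_j\gets0$. In mode (C) this does nothing.
\end{itemize}
The following routine restores the stability condition $\norm K\le1$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} (\emph{Filter, $t$-th call})
\smallskip\hrule\smallskip
\noindent\textbf{Initialization:} Set $q:=\lceil\log_2(32m(N+m)t^2/\alpha)\rceil$ and mark all blocks active.\\
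\textbf{Repeat at most $N+J$ times:}
\begin{enumerate}
\item Let $K_*$ be $K$ with the rows and columns of inactive blocks set to zero. Draw $\gamma\sim\mathcal N(0,I_m)$, and compute $\xi:=(K_*K_*^\top)^q\gamma$ and $\zeta:=K_*^\top\xi$. If $\norm\zeta\le\norm\xi/4$, return.
\item Let $\tau>0$ be the smallest number such that
\[
\sum_{i:\,\tau\norm{\zeta_i}^2\ge16b_i}\norm{\zeta_i}^2\ge\tfrac12\norm\zeta^2\qquad\text{or}\qquad
\sum_{j:\,\tau\norm{\xi_j}^2\ge Ha_j}\norm{\xi_j}^2\ge2^{-12}\norm\xi^2 .
\]
\item Form the \emph{probe} $z$, where $z_j$ is the projection of $\sqrt{\tau/d_j}\,\xi_j$ onto the centered ball of radius $\sqrt HM_j$. Charge $z$.
\item For each active $i$, add $\phi_i:=\min\{1,\norm{A_i^\top z}^2/s_i^2\}$ to $\chi_i$, and damp block $i$ if $\chi_i\ge1$. For inactive $i$, put $\phi_i:=0$.
\item Mark the blocks damped in Steps 3 and 4 inactive.
\end{enumerate}
\hrule\medskip

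\subsection{The primal-dual algorithmic template}
The complete method starts from very small primal steps. A short warm-up adapts them to $f$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 2} (\emph{Self-scaling primal-dual method})
\smallskip\hrule\smallskip
\noindent\textbf{Initialization:}
\begin{enumerate}
\item Draw $e$ uniformly from the unit sphere of $\R^m$. With $Q:=2N\sqrt m/\alpha$, set
\[
s_i:=\norm{A_i^\top Me},\qquad w_i:=\frac{\varepsilon}{JNQ^2s_i^2},\qquad d_j:=\frac{\varepsilon}{JM_j^2}.
\]
Set $y^0$, all $\theta_i$ and all counters to zero.
\item (\emph{Warm-up}) In rounds $r=1,2,\dots$, call Algorithm 1, compute $x_i:=\prox_{w_if_i}(0)$, and restart each block with $\norm{x_i}>rw_is_i$. Stop once every block has had a round without a restart.
\end{enumerate}
\textbf{For $k=1,2,\dots$:}
\begin{enumerate}\setcounter{enumi}{2}
\item Call Algorithm 1.
\item Compute $x_i^k:=\prox_{w_if_i}\big(-w_i(\theta_i+A_i^\top y^{k-1})\big)$ for all $i$.
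\item Compute $y_j^k:=\prox_{g_j^*/d_j}\big(y_j^{k-1}+(Ax^k)_j/d_j\big)$ for all $j$.
\item With $\Delta_i^k:=A_i^\top(y^k-y^{k-1})$, set $\theta_i\gets\Delta_i^k-x_i^k/w_i$ and $s_i^2\gets s_i^2+\norm{\Delta_i^k}^2$. Charge $y^k-y^{k-1}$.
\item Restart each block with $\norm{\theta_i}>s_i$. Output $\bar x^k:=\frac1k\sum_{l=1}^kx^l$.
\end{enumerate}
\hrule\medskip

While the weights stay constant, Steps 4--6 are the Chambolle--Pock iteration \cite{CP}. In mode (C) we have $d_1=\beta$ throughout. The next lemma, proved in Appendix~\ref{ap:filter}, contains all that we need about the random choices.

\begin{lemma}\label{le:filter}
There is an event $\mathcal E$ of probability at least $1-\alpha$ on which the following hold.
\begin{itemize}
\item[(a)] The initial thresholds satisfy $s_i\ge\norm{MA_i}/Q$.
\item[(b)] After every call of Algorithm 1, $\sum_iw_i\norm{A_i^\top y}^2\le\frac14\norm y_D^2$ for all $y$.
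\item[(c)] Every probe satisfies $\norm z_D^2\le1024\sum_ib_i\phi_i$, with the weights in force when it is formed.
\item[(d)] The $t$-th call uses $\mathcal O(\log^2(4Nmt/\alpha))$ products with $A$ and $A^\top$.
\end{itemize}
\end{lemma}

\paragraph{Per-iteration complexity of Algorithm 2.}
An iteration evaluates each $\prox_{f_i}$ and each $\prox_{g_j^*}$ once, and it needs one product with $A$ and one with $A^\top$ outside the filter. The filter uses no proximal steps. Apart from the products, its arithmetic cost is $\widetilde{\mathcal O}(n+m)$. Probes are not stored, so the memory is $\mathcal O(n+m)$.

\subsection{Convergence analysis}
Consider the state at the end of iteration $k$, or at the end of a warm-up round, in which case we put $k=0$. Let $D_l$ be the matrix used in Step 5 of iteration $l$. Define
\begin{gather*}
a:=\sum_ja_j,\qquad B:=\sum_ib_i,\qquad E:=\sum_{l=1}^k\norm{y^l-y^{l-1}}_{D_l}^2,\qquad S:=\sum_is_i\norm{\xs_i},\\
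Z:=a+B+E\ge\varepsilon,\qquad\lambda:=\log\frac{4NmZ}{\alpha\varepsilon}\ge1.
\end{gather*}
The following two lemmas are proved in Appendices~\ref{ap:state} and~\ref{ap:gap}.

\begin{lemma}\label{le:state}
On $\mathcal E$, each block has been restarted at most $C\lambda$ times. Moreover,
\begin{align*}
&a\le\varepsilon+E/16+B/240\quad\text{and}\quad S\le C\lambda^2\nu&&\text{in mode (L)},\\
&a=\varepsilon\quad\text{and}\quad S\le C\nu_2\sqrt{\lambda Z/\beta}&&\text{in mode (C)}.
\end{align*}
\end{lemma}

\begin{lemma}\label{le:gap}
Let $\mathcal D(y):=2a$ in mode (L) and $\mathcal D(y):=\beta\norm y^2/2$ in mode (C). On $\mathcal E$, at most $C\lambda$ warm-up rounds have been run, and for all $y\in\dom g^*$,
\begin{equation}\label{eq:gap}
k\big(\Lc(\bar x^k,y)-P^\star\big)+\frac E3+\frac B{30}\le\mathcal D(y)+\frac14\norm{\ys}_D^2+\varepsilon+C\lambda^2S .
\end{equation}
For $k=0$ the first term is read as zero.
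\end{lemma}

We can now prove the two main theorems.

\begin{theorem}\label{th:con}
Let Assumption~\ref{as:1} hold, and apply Algorithm 2 in mode (C) to \eqref{eq:constr}. Put
\[
\Lambda:=\log\Big[\frac{4Nm}{\alpha}\Big(1+\frac{\nu_2^2/\beta+\beta\norm{\ys}^2}{\varepsilon}\Big)\Big].
\]
With probability at least $1-\alpha$, the warm-up has at most $C\Lambda$ rounds and, for all $k\ge1$,
\[
\left\{\begin{aligned}
f(\bar x^k)-f^\star&\ge-\norm{\ys}\norm{A\bar x^k-c},\\
f(\bar x^k)-f^\star&\le\frac1k\Big(\frac{C\Lambda^5\nu_2^2}{\beta}+\frac\beta4\norm{\ys}^2+2\varepsilon\Big),\\
\norm{A\bar x^k-c}&\le\frac1k\Big(C\Lambda^{5/2}\nu_2+3\beta\norm{\ys}+2\sqrt{\beta\varepsilon}\Big).
\end{aligned}\right.
\]
\end{theorem}

\begin{proof}
The first bound follows from $\Lc(\bar x^k,\ys)\ge f^\star$. On $\mathcal E$, Lemma~\ref{le:state} and Young's inequality give $C\lambda^2S\le Z/60+C\lambda^5\nu_2^2/\beta$. Also $E/3+B/30\ge(Z-\varepsilon)/30$. Hence \eqref{eq:gap} yields
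\begin{equation}\label{eq:gapc}
k\big(\Lc(\bar x^k,y)-f^\star\big)+\frac Z{60}\le\frac\beta2\norm y^2+\Theta,\qquad
\Theta:=\frac{C\lambda^5\nu_2^2}\beta+\frac\beta4\norm{\ys}^2+2\varepsilon .
\end{equation}
At $y=\ys$ the first term is nonnegative, so \eqref{eq:gapc} bounds $Z$. Taking logarithms gives $\lambda\le\Lambda+C+5\log\lambda$, and therefore $\lambda\le C\Lambda$. This holds after every warm-up round too, so Lemma~\ref{le:gap} bounds the length of the warm-up.

We finish as in \cite[Section 2]{TFC}. Let $\varrho:=k\norm{A\bar x^k-c}$. The choice $y=k(A\bar x^k-c)/\beta$ in \eqref{eq:gapc} gives
\[
k(f(\bar x^k)-f^\star)+\varrho^2/(2\beta)\le\Theta,
\]
which proves the second bound. Combined with the first bound, it gives $\varrho^2-2\beta\norm{\ys}\varrho\le2\beta\Theta$. Thus $\varrho\le2\beta\norm{\ys}+\sqrt{2\beta\Theta}$, which proves the third.
\end{proof}

\begin{theorem}\label{th:lip}
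Let Assumption~\ref{as:1} hold, let each $g_j$ be $M_j$-Lipschitz, and apply Algorithm 2 in mode (L) to \eqref{eq:primal}. Put $\Lambda:=\log\big(4Nm(1+\nu/\varepsilon)/\alpha\big)$. With probability at least $1-\alpha$, the warm-up has at most $C\Lambda$ rounds and, for all $k\ge1$,
\[
P(\bar x^k)-P^\star\le\frac{C\Lambda^4\nu+5\varepsilon}{k}
\le C\Lambda^4\inf_{w,d,\beta_1}\Big\{\frac{\bar L_A\norm{\xs}_{\mathcal X}^2}{2\beta_1k}+\frac{2\beta_1D_{\mathcal Y}}{k+1}\Big\}+\frac{5\varepsilon}k .
\]
\end{theorem}

\begin{proof}
Every $y\in\dom g^*$ has $\norm{y_j}\le M_j$, so $\norm{\ys}_D^2\le a$. Take the supremum over $y$ in \eqref{eq:gap}, add $a$ to both sides, and use Lemma~\ref{le:state}:
\[
k\big(P(\bar x^k)-P^\star\big)+a+\frac E3+\frac B{30}\le4a+\varepsilon+C\lambda^4\nu\le5\varepsilon+\frac E4+\frac B{60}+C\lambda^4\nu .
\]
It follows that
\begin{equation}\label{eq:gapl}
k\big(P(\bar x^k)-P^\star\big)+Z/60\le5\varepsilon+C\lambda^4\nu .
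\end{equation}
Both terms on the left are nonnegative. As before, $\lambda\le\Lambda+C+4\log\lambda$, so $\lambda\le C\Lambda$ at all times. This gives the bound on the warm-up and the first inequality. The second is Lemma~\ref{le:box}(a).
\end{proof}

\begin{remark}
ASGARD returns a proximal point, which preserves structure such as sparsity. One extra step gives the same feature here. With the weights used in Steps 4--5 of iteration $k$, let
\[
P_k(x):=\max_y\big\{\Lc(x,y)-\norm y_D^2/(2k)\big\}.
\]
By Lemma~\ref{le:filter}(b), $kA^\top D^{-1}A\preceq kW^{-1}$. So a proximal-gradient step from $\bar x^k$ with step sizes $w_i/k$ does not increase $P_k$. The proof of Theorem~\ref{th:con} bounds exactly $P_k(\bar x^k)$, so that theorem holds for the new point. In mode (L) we have $P-a/(2k)\le P_k\le P$, so by \eqref{eq:gapl} the bound grows by a factor of at most $30$.
\end{remark}

\begin{remark}
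In mode (L), one can split the work equally between Algorithm 2 and ASGARD and keep the point with the smaller objective value. The resulting bound is never worse than \eqref{eq:old} by more than a constant factor.
\end{remark}

\section{Special instances of the self-scaling framework}\label{sec:special}
In this section we omit the terms involving $\varepsilon$.

\subsection{Sparse solutions}
Let $A_{\mathcal S}$ consist of the blocks $A_i$ with $\xs_i\ne0$. Then $\nu_2\le\norm{A_{\mathcal S}}\norm{\xs}$. For the square-root LASSO of \cite[Section 6.3]{TFC}, where $f$ is a multiple of $\norm\cdot_1$ and $g=\norm{\cdot-c}/\sqrt m$, Theorem~\ref{th:lip} gives
\[
P(\bar x^k)-P^\star\le\widetilde{\mathcal O}\Big(\frac{\norm{A_{\mathcal S}}\norm{\xs}}{\sqrt m\,k}\Big).
\]
Up to logarithms, this is the bound of an optimally tuned ASGARD that is told the support. The norms and correlations of the other columns play no role. Theorem~\ref{th:con} gives the analogous statement for basis pursuit.

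\subsection{Non-Euclidean norms}
With scalar primal blocks, Lemma~\ref{le:box}(b) applies to every $\ell_p$ norm. If $g$ is $1$-Lipschitz in $\ell_2$, or is a sum of scalar $1$-Lipschitz functions, one run attains, respectively,
\[
\widetilde{\mathcal O}\Big(\min_{1\le p\le\infty}\frac{\norm A_{p\to2}\norm{\xs}_p}{k}\Big)\qquad\text{or}\qquad
\widetilde{\mathcal O}\Big(\min_{1\le p\le\infty}\frac{\norm A_{p\to1}\norm{\xs}_p}{k}\Big).
\]
The box constant can be much smaller than such a minimum. Let $A$ consist of $r$ copies of an $r\times r$ orthogonal matrix, so $N=r^2$. Let $\xs$ have entries $\pm r^{-1/2}$ on one copy of each column and zeros elsewhere. Then $\nu_2=1$. Testing $A$ on the indicator of all copies of one column gives $\norm A_{p\to2}\ge r^{1-1/p}$. Hence $\norm A_{p\to2}\norm{\xs}_p\ge N^{1/4}$ for every $p$.

\subsection{A separation from fixed weights}
The gain is also visible in the iterates themselves. The proof is in Appendix~\ref{ap:sep}.

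\begin{proposition}\label{pr:sep}
Let $A=[1,\dots,1]\in\R^{1\times N}$ and $g(u)=|u-1|$. For any weights and any $\beta_1>0$, there is an index $i$ with the following property. If $f_i=|\cdot|/2$ and $f_l=\delta_{\{0\}}$ for $l\ne i$, then ASGARD centered at the origin has error at least $1/4$ for all $1\le k\le\sqrt{N/12}$.
\end{proposition}
These problems have $\nu=1$. With $\varepsilon=1$, Algorithm 2 therefore reaches error $1/8$ on each of them in $\mathcal O(\log^4(4N/\alpha))$ iterations.

\section{A comparison between our results and existing methods}\label{sec:compare}
Non-ergodic rates for \eqref{eq:primal} and \eqref{eq:constr} were developed further in \cite{ST,TZ}, and Lan and Li \cite{LL} adapt to $\norm A$ without a line search. These results refer to norms chosen in advance. Table~\ref{tb:1} lists the closest $\mathcal O(1/k)$ guarantees. To our knowledge, no earlier method attains the constant $\nu$ at nearly the cost per iteration of ASGARD.

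\begin{table}[ht]
\centering\small
\caption{Constants in the $\mathcal O(1/k)$ rate, after tuning and up to logarithms.}\label{tb:1}
\begin{tabular}{|l|l|l|}\hline
Method & Geometry & Constant\\\hline
ASGARD \cite{TFC}, Chambolle--Pock \cite{CP,PC} & fixed weights & $(\bar L_AD_{\mathcal Y})^{1/2}\norm{\xs}_{\mathcal X}$\\
Nesterov \cite{Nes} & simplex and unit ball & $\norm A_{1\to2}$\\
Sherman \cite{She} & simplex and unit box & $\norm A_{1\to1}$\\
Algorithm 2 & learned & $\nu$\\\hline
\end{tabular}
\end{table}

\paragraph{Diagonal preconditioning.}
The diagonal scalings in \cite{PDLP,JLM,PC} are computed from the matrix, so Proposition~\ref{pr:sep} applies to their use in ASGARD. The balance between a primal and a dual step is adapted in \cite{PDLP,Fer}, and online scaling of splitting methods is studied in \cite{ZGU}. For smooth strongly convex problems, multidimensional backtracking \cite{KPSH} matches the best diagonal preconditioner within a factor $\mathcal O(\sqrt n)$. The AdaGrad-type bounds of \cite{DHS,ENV} involve a common $\ell_\infty$ radius in place of the individual magnitudes $\norm{\xs_i}$.

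\paragraph{Non-Euclidean geometry.}
For a known box, good weights are provided by the Pietsch and Grothendieck factorizations, for which Tropp \cite{Tro} gives algorithms. Lemma~\ref{le:box}(c) is the classical Gaussian averaging argument from that theory. For one dual block, the aggregation of regular norms \cite{JN} suggests another route to the constant $\nu_2$. That route uses a prox-function that couples all blocks through a semidefinite program in $A$. A dual metric that follows the primal variable appears in Sherman's area-convex regularizer \cite{She}, which is built from the entries of $A$.

\paragraph{Rates in matrix-vector products.}
Karmarkar, O'Carroll and Sidford \cite{KOS1,KOS2} beat the order $1/k$ in products under Schatten norm bounds and on the simplex. They store a low-rank model of $A$ and solve subproblems that contain it. Their geometry is fixed, and their results are not comparable with ours.

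\paragraph{Borrowed techniques.}
Restarting a coordinate with a larger step after it has collected a gain is the reward-doubling idea of Streeter and McMahan \cite{SM}. The update of $s_i^2$ in Step 6 comes from AdaGrad \cite{DHS}, and \eqref{eq:opt} below is the usual estimate of optimistic online learning \cite{RS}. Removing blocks according to spectral scores is inspired by filters in robust statistics \cite{DKK,DHL}. The new ingredients are the two-sided filter with its payment scheme (Lemmas~\ref{le:filter} and~\ref{le:state}) and the bound on how far a plain proximal step can overshoot its threshold (Appendix~\ref{ap:gap}).

\appendix
\section{The proof of theoretical results}

\subsection{Technical results}
We use three standard facts.
\begin{itemize}
\item[(F1)] A centered Gaussian vector $X$ with $\E\norm X^2=\sigma^2>0$ satisfies $\E\norm X^4\le3\sigma^4$ and $\E\exp(\norm X^2/(4\sigma^2))\le\sqrt2$. By the H\"older and Paley--Zygmund inequalities, $\E\norm X\ge\sigma/\sqrt3$ and $\Pr(\norm X^2\ge\sigma^2/2)\ge1/12$.
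\item[(F2)] If $e$ is uniform on the unit sphere of $\R^m$ and $\norm u=1$, then $\Pr(|\ip{e,u}|\le t)\le t\sqrt m$.
\item[(F3)] If $X\succeq0$, $\Pi$ is an orthogonal projector and $p\ge1$, then $\tr[(\Pi X\Pi)^p]\le\tr[\Pi X^p]$. This is Jensen's inequality in an eigenbasis of $\Pi X\Pi$ on the range of $\Pi$.
\end{itemize}

\subsection{The proof of Lemma~\ref{le:box}: Bounds on the box constants}\label{ap:box}
Every $u\in\mathcal B$ has $\norm u_\circ\le\norm{\xs}_\circ$ for any monotone norm. This gives (b) and the bound on $\nu_2$. By the Cauchy--Schwarz inequality,
\[
\sum_jM_j\norm{(Au)_j}\le(2D_{\mathcal Y})^{1/2}\norm{D^{-1/2}Au}\le(2\bar L_AD_{\mathcal Y})^{1/2}\norm u_{\mathcal X},
\]
which gives the bound on $\nu$ in (a). By the AM--GM inequality, the right-hand side of \eqref{eq:old} is then at least $\sqrt2\,\nu/\sqrt{k(k+1)}\ge\nu/k$.

For (c), let $y:=\sum_l\gamma_lz^l$ with independent standard Gaussian $\gamma_l$. Then
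\[
\sum_i\norm{\xs_i}\norm{A_i^\top y}=\max_{u\in\mathcal B}\ip{Au,y}\le\nu\max_j\frac{\norm{y_j}}{M_j}.
\]
Take expectations. By (F1), $\E\norm{A_i^\top y}\ge(\frac13\sum_l\norm{A_i^\top z^l}^2)^{1/2}$. By (F1) and Jensen's inequality, $\E\max_j\norm{y_j}^2/M_j^2\le4\mu\log(\sqrt2J)$. This proves (c). \qed

\subsection{The proof of Lemma~\ref{le:filter}: Correctness of the filter}\label{ap:filter}
Apply (F2) to a leading left singular vector of each $MA_i$. A union bound shows that (a) holds with probability at least $1-\alpha/2$. In that case the initial matrix satisfies
\[
\norm K^2\le\frac{4J}\varepsilon\sum_iw_i\norm{MA_i}^2\le4 .
\]
Statement (b) says that $\norm K\le1$ after each call. Between two calls, each $w_i$ grows by a factor of at most $16$ and no $d_j$ decreases. By induction, it therefore suffices to analyze a call that starts with $\norm K\le4$. Active blocks keep their weights during a call, so $\norm{K_*}\le4$ in every pass.

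\emph{Step 1: one pass.} Consider a pass that does not return, so $\norm\xi^2<16\norm\zeta^2$. Write its probe as $z=\sqrt\tau D^{-1/2}\xi'$, and let $\zeta':=K_*^\top\xi'$. We say that a set of primal blocks \emph{carries} the sum of its $\norm{\zeta_i}^2$, and a set of dual blocks the sum of its $\norm{\xi_j}^2$.

The projection changes only the dual blocks with $\tau\norm{\xi_j}^2>Ha_j$. By minimality of $\tau$, these carry less than $2^{-12}\norm\xi^2$. Hence
\[
\norm{\zeta-\zeta'}^2\le16\norm{\xi-\xi'}^2\le2^{-8}\norm\xi^2\le\norm\zeta^2/16 .
\]
Call $i$ \emph{faithful} if $\norm{\zeta_i'}\ge\norm{\zeta_i}/2$. The other primal blocks carry at most $4\norm{\zeta-\zeta'}^2\le\norm\zeta^2/4$. For a faithful active block,
\begin{equation}\label{eq:credit}
b_i\phi_i=\min\{b_i,\tau\norm{\zeta_i'}^2/4\}\ge\min\{b_i,\tau\norm{\zeta_i}^2/16\}.
\end{equation}
Again by minimality of $\tau$, the blocks with $\tau\norm{\zeta_i}^2\le16b_i$ carry at least $\norm\zeta^2/2$. The faithful ones among them carry at least $\norm\zeta^2/4$. Summing \eqref{eq:credit} over these blocks proves (c):
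\[
\sum_ib_i\phi_i\ge\frac{\tau\norm\zeta^2}{64}\ge\frac{\tau\norm\xi^2}{1024}\ge\frac{\norm z_D^2}{1024}.
\]
Suppose the first condition defining $\tau$ holds. Then the faithful blocks with $\tau\norm{\zeta_i}^2\ge16b_i$ carry at least $\norm\zeta^2/4$. They have $\phi_i=1$ by \eqref{eq:credit}, so they are damped. If the second condition holds, every dual block in its sum has $\norm{z_j}^2=HM_j^2$ and is damped. In both cases,
\begin{equation}\label{eq:removed}
\text{the blocks deactivated on one of the two sides carry at least }2^{-12}\norm\xi^2>0 .
\end{equation}

\emph{Step 2: stability.} Suppose a pass returns although $\norm{K_*}>1/2$. Split $\xi=\xi_-+\xi_+$ according to whether the eigenvalues of $K_*K_*^\top$ are at most $1/8$ or larger. Then $\norm{\xi_+}^2\le8\norm\zeta^2\le\norm\xi^2/2$. For a leading unit eigenvector $u$, this gives
\[
4^{-q}|\ip{\gamma,u}|\le\norm{\xi_+}\le\norm{\xi_-}\le8^{-q}\norm\gamma .
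\]
By (F2), this has conditional probability at most $2^{-q}\sqrt m$. If no pass returns, \eqref{eq:removed} shows that all blocks end up inactive. So the call ends with $\norm{K_*}\le1/2$, except with probability $(N+J)2^{-q}\sqrt m\le\alpha/(32t^2)$.

The inactive rows and columns of $K$ have each been multiplied by $1/16$. Splitting the new matrix into $K_*$, the rest of the active rows, and the inactive rows, we get $\norm K\le\frac12+\frac4{16}+\frac4{16}=1$.

\emph{Step 3: number of passes.} Let $T:=\tr[(K_*K_*^\top)^{2q}]$, and suppose $T>0$, since otherwise the pass returns. Let $\ell_j$ and $\ell_i'$ be the traces of the diagonal blocks of $(K_*K_*^\top)^{2q}$ and $(K_*^\top K_*)^{2q}$. Each family sums to $T$. We have $\E\norm{\xi_j}^2=\ell_j$ and $\E\norm{\zeta_i}^2\le16\ell_i'$. With the convention $0/0=0$, (F1) shows that
\[
\Xi:=\sum_j\frac{\norm{\xi_j}^4}{\ell_j}+\sum_i\frac{\norm{\zeta_i}^4}{\ell_i'}\qquad\text{satisfies}\qquad\E\,\Xi\le771\,T .
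\]
Call a pass \emph{good} if $\norm\xi^2\ge T/2$ and $\Xi\le24\cdot771\,T$. By (F1) and Markov's inequality, a pass is good with conditional probability at least $1/24$.

Consider a good pass that does not return. By the Cauchy--Schwarz inequality, the traces of the blocks in \eqref{eq:removed} sum to at least $(2^{-13}T)^2/\Xi\ge c_0T$, for an absolute $c_0>0$. By (F3), deactivating these blocks lowers $T$ by at least that sum. Deactivating other blocks never raises $T$.

Initially $T\le m4^{4q}$. A pass that does not return has $\norm{K_*}>1/4$, and hence $T>4^{-4q}$. Since $\log m\le q$, there are at most $Cq$ good passes. A binomial tail bound then shows that the call has at most $Cq$ passes, except with probability $2^{-q}\le\alpha/(32t^2)$. Each pass uses at most $2q+2$ products, which proves (d).

The failure probabilities add up to at most $\alpha/2+\sum_t\alpha/(16t^2)<\alpha$. \qed

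\subsection{The proof of Lemma~\ref{le:state}: Weights and thresholds}\label{ap:state}
The numbers $b_i$, $s_i$, $a_j$ and $H$ never decrease. Each $b_i$ starts at $\varepsilon/(JNQ^2)$, and a restart multiplies it by $16$. So block $i$ has had at most $C\lambda$ restarts. Similarly, $a_j$ starts at $\varepsilon/J$, so dual block $j$ has been damped at most $C\lambda$ times.

Every increment of $\chi_i$ or $\psi_j$ is at most $1$. For the vectors $y^l-y^{l-1}$ in mode (L), this holds because $\norm{y_j^l-y_j^{l-1}}\le2M_j$. Hence the increments of a counter between two of its resets sum to at most $2$.

\emph{Step 1: the dual weights.} In mode (C), $a=\varepsilon$. In mode (L), damping dual block $j$ adds $255a_j$ to $a$. The increments of $\psi_j$ since its last reset sum to at least $1$, and $a_j$ was constant during that period. Multiplying those increments by $a_j$ and summing over periods and blocks gives
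\[
a-\varepsilon\le255\sum_{z\text{ charged}}\norm z_D^2/H,
\]
where $D$ and $H$ are taken at the time of the charge. The vectors $y^l-y^{l-1}$ contribute at most $E/H_0$ to the sum. For the probes we use Lemma~\ref{le:filter}(c). While $h_i=p$, the numbers $\phi_i$ sum to at most $2$, and $H\ge H_0(1+p)^2$. So the probes contribute at most
\[
1024\,B\sum_{p\ge0}\frac{2}{H_0(1+p)^2}\le\frac{4096B}{H_0}.
\]
With $H_0=2^{28}$ we obtain $a\le\varepsilon+E/16+B/240$.

\emph{Step 2: certifying the thresholds.} Let $\mathcal Z$ be the list consisting of $Me$, all probes, and all vectors $y^l-y^{l-1}$ produced so far. We claim that at all times
\begin{equation}\label{eq:cert}
s_i^2\le256\sum_{z\in\mathcal Z}\norm{A_i^\top z}^2 .
\end{equation}
This holds initially, and Step 6 of Algorithm 2 preserves it. Suppose block $i$ is about to be damped. Let $s$ be its threshold just after its previous damping, or at the start if there was none. Since $\chi_i\ge1$, the probes formed since then contribute at least $s^2$ to the sum in \eqref{eq:cert}. The vectors $y^l-y^{l-1}$ from the same period contribute exactly $s_i^2-s^2$. So the sum is at least $s_i^2$, and \eqref{eq:cert} still holds after $s_i$ is multiplied by $16$.

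\emph{Step 3: the bound on $S$.} Put $h:=\max_ih_i$ and $\mu:=\max_j\sum_{z\in\mathcal Z}\norm{z_j}^2/M_j^2$. In mode (L), each period between resets of $\psi_j$ contributes at most $2H$ to this sum. Therefore
\[
\mu\le C(1+h)^2\lambda\qquad\text{in mode (L)}.
\]
In mode (C), $\norm z^2/M_1^2=\norm z_D^2/\varepsilon$, and Lemma~\ref{le:filter}(c) gives
\[
\mu\le\frac{\varepsilon+E+2048(1+h)B}{\varepsilon}\le\frac{C(1+h)Z}{\varepsilon}\qquad\text{in mode (C)}.
\]
By Lemma~\ref{le:filter}(a) and \eqref{eq:cert},
\[
256^{h_i}\norm{MA_i}^2/Q^2\le s_i^2\le256\norm{MA_i}^2J\mu .
\]
So $256^h\le256Q^2J\mu$, which implies $h\le C\lambda$ in both modes. Finally, \eqref{eq:cert} and Lemma~\ref{le:box}(c) give $S\le C\nu\sqrt{\mu\log(2J)}$. In mode (L), $\mu\le C\lambda^3$ and $\log(2J)\le\lambda$. In mode (C), $J=1$, $\nu=\nu_2\sqrt{\varepsilon/\beta}$ and $\mu\le C\lambda Z/\varepsilon$. Both bounds on $S$ follow. \qed

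\subsection{The proof of Lemma~\ref{le:gap}: The gap estimate}\label{ap:gap}
Let $R$ be the number of warm-up rounds so far. Some block was restarted in each of the first $R-1$ rounds, so $R\le C\lambda$ by Lemma~\ref{le:state}.

Sum the values of $b_i$ just before each restart. Call this sum $B_0$ for the warm-up and $B_1$ for the main loop. A restart adds $15b_i$ to $B$. By Lemma~\ref{le:filter}(b), Step 6 of Algorithm 2 adds at most $E/4$ to $B$ in total. Hence
\begin{equation}\label{eq:B}
B\le\varepsilon+E/4+15(B_0+B_1).
\end{equation}

\emph{Step 1: the warm-up.} We have $\xs_i=\prox_{w_if_i}(\xs_i-w_iA_i^\top\ys)$. By nonexpansiveness, $x_i=\prox_{w_if_i}(0)$ satisfies $\norm{x_i}\le2\norm{\xs_i}+w_i\norm{A_i^\top\ys}$. If block $i$ is restarted in round $r$, then
\[
b_i<\frac{s_i\norm{x_i}}r\le2s_i\norm{\xs_i}+\frac{b_i}2+\frac{w_i\norm{A_i^\top\ys}^2}{2r^2}.
\]
Move $b_i/2$ to the left and sum over these blocks and over the rounds. Using Lemma~\ref{le:filter}(b), the monotonicity of $s_i$ and $D$, and $\sum_rr^{-2}\le2$, we get
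\begin{equation}\label{eq:B0}
B_0\le4RS+\tfrac12\norm{\ys}_D^2 .
\end{equation}

\emph{Step 2: the overshoot.} Fix a primal block and drop its index from $x$, $w$, $s$, $\theta$ and $\Delta$. Number the warm-up rounds and the iterations consecutively by $l$, with $l\le0$ in the warm-up. There we put $y^l=0$ and $\Delta^l=0$. Let $w^l$ and $\theta^l$ be the values used in the proximal step at time $l$, and let $s^l$ be the threshold at the subsequent restart test. With $\eta^l:=-x^l/w^l$, the proximal step gives
\begin{equation}\label{eq:sub}
\eta^l-\theta^l-A_i^\top y^{l-1}\in\partial f_i(x^l).
\end{equation}
Put $\omega:=w^{l-1}/w^l$ and $v:=\theta^l-\theta^{l-1}+\Delta^{l-1}$. Monotonicity of $\partial f_i$ at $x^l$ and $x^{l-1}$ reads
\[
\ip{\eta^l-(\eta^{l-1}+v),\ \eta^l-\omega\eta^{l-1}}\le0 .
\]
Thus $\eta^l$ lies in the ball having the segment from $\eta^{l-1}+v$ to $\omega\eta^{l-1}$ as a diameter. Adding the norm of its center to its radius gives
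\[
\norm{\eta^l}\le\max\{1,\omega\}\norm{\eta^{l-1}}+\norm v .
\]
Steps 6 and 7 of Algorithm 2 ensure that $\theta^l$, $\theta^{l-1}$ and $\Delta^{l-1}$ have norm at most $s^l$. So $\norm v\le3s^l$.

Let $\rho^l:=\norm{\eta^l}/s^l$. The block is damped at most once between two proximal steps, and in that case $s^l\ge16s^{l-1}$. There are two cases.
\begin{itemize}
\item The block was restarted at time $l-1$. Then $\omega=1/16$ without damping, and $\omega=16$ with damping. Either way, $\rho^l\le\rho^{l-1}+3$.
\item It was not restarted at time $l-1$. Then $\rho^{l-1}\le\max\{2,R\}$ by the restart test. Also $\omega=1$ without damping, and $\omega=256$ with damping. So $\rho^l\le16\max\{2,R\}+3$.
\end{itemize}
Every block has a warm-up round without a restart, and at most $C\lambda$ restarts in total. Therefore
\begin{equation}\label{eq:over}
\norm{\eta^l}\le C\lambda s^l\qquad\text{for }1\le l\le k .
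\end{equation}

\emph{Step 3: the primal estimate.} Let $\hat\theta^l:=\eta^l+\Delta^l$ be the vector tested in Step 7. By \eqref{eq:sub}, $\hat\theta^l-\theta^l\in\partial f_i(x^l)+A_i^\top y^l$. Hence
\[
f_i(x^l)-f_i(\xs_i)+\ip{A_i^\top y^l,x^l-\xs_i}\le\ip{\hat\theta^l-\theta^l,x^l}-\ip{\hat\theta^l-\theta^l,\xs_i}.
\]
Since $x^l=-w^l\eta^l$, expanding squares gives
\begin{equation}\label{eq:opt}
\ip{\hat\theta^l-\theta^l,x^l}=\frac{w^l}2\Big(\norm{\theta^l}^2-\norm{\hat\theta^l}^2+\norm{\Delta^l}^2-\norm{\theta^l-\eta^l}^2\Big).
\end{equation}
We have $\theta^1=0$. Without a restart at time $l$, $\theta^{l+1}=\hat\theta^l$ and $w^{l+1}\le w^l$. With a restart, $\theta^{l+1}=0$ and $w^l\norm{\hat\theta^l}^2>b_i$. So the first two terms of \eqref{eq:opt}, summed over $l$ and over all blocks, give at most $-B_1/2$. The third gives at most $E/8$ by Lemma~\ref{le:filter}(b).

The sum $\sum_{l=1}^k(\hat\theta^l-\theta^l)$ telescopes to at most $C\lambda$ vectors $\hat\theta^l$, one for each restart and possibly one for $l=k$. By \eqref{eq:over}, its norm is at most $C\lambda^2s_i$. Altogether,
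\begin{equation}\label{eq:pr}
\sum_{l=1}^k\big(\Lc(x^l,y^l)-\Lc(\xs,y^l)\big)\le-\frac{B_1}2+\frac E8+C\lambda^2S .
\end{equation}

\emph{Step 4: the dual estimate.} The optimality condition of Step 5 of Algorithm 2 gives
\[
\Lc(x^l,y)-\Lc(x^l,y^l)\le\tfrac12\Big(\norm{y-y^{l-1}}_{D_l}^2-\norm{y-y^l}_{D_l}^2-\norm{y^l-y^{l-1}}_{D_l}^2\Big).
\]
In mode (C), $D_l=\beta I$ and $y^0=0$. In mode (L), $D_l$ is nondecreasing and $\norm{y_j-y_j^l}\le2M_j$. Summing over $l$ gives, in both modes,
\begin{equation}\label{eq:du}
\sum_{l=1}^k\big(\Lc(x^l,y)-\Lc(x^l,y^l)\big)\le\mathcal D(y)-\frac E2 .
\end{equation}

\emph{Step 5: conclusion.} Add \eqref{eq:pr} and \eqref{eq:du}, both of which are trivial for $k=0$. Convexity and $\Lc(\xs,y^l)\le P^\star$ yield
\[
k\big(\Lc(\bar x^k,y)-P^\star\big)+\frac{3E}8+\frac{B_1}2\le\mathcal D(y)+C\lambda^2S .
\]
By \eqref{eq:B} and \eqref{eq:B0},
\[
\frac{B_1}2\ge\frac{B-\varepsilon}{30}-\frac E{120}-2RS-\frac14\norm{\ys}_D^2 .
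\]
Since $R\le C\lambda$ and $\frac38-\frac1{120}>\frac13$, inequality \eqref{eq:gap} follows. \qed

\subsection{The proof of Proposition~\ref{pr:sep}: Slow convergence with fixed weights}\label{ap:sep}
The single dual weight can be absorbed into $\beta_1$, and then $\bar L_A=\sum_lw_l$. Choose $i$ with $w:=w_i/\bar L_A\le1/N$. All other coordinates stay at zero. In coordinate $i$ the objective is $|x|/2+|x-1|$, with minimum $1/2$ at $x=1$. The error is at least $1/4$ whenever $|x|\le1/2$.

In this coordinate, ASGARD starts from $\bar x^0=\tilde x^0=0$ and performs
\begin{gather*}
\hat x^l=(1-\tau_l)\bar x^l+\tau_l\tilde x^l,\qquad
\bar x^{l+1}=\prox_{w\beta_{l+1}f_i}(\hat x^l-w\beta_{l+1}\hat y^l),\\
\tilde x^{l+1}=\tilde x^l+(\bar x^{l+1}-\hat x^l)/\tau_l,
\end{gather*}
where $\hat y^l$ is the projection of $(\hat x^l-1)/\beta_{l+1}$ onto $[-1,1]$. It is shown in \cite[Section 3.1]{TFC} that
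\[
\frac1{l+1}\le\tau_l\le1,\qquad\beta_{l+1}\le\frac{2\beta_1}{l+2},\qquad\frac{\tau_l^2}{\beta_{l+1}}\le\frac1{\beta_1(l+1)}.
\]
Thus $\beta_{l+1}\ge\beta_1/(l+1)$ and $\beta_{l+1}/\tau_l\le2\beta_1$.

Fix $k\le\sqrt{N/12}$. If $\beta_1\ge2k$, then $\beta_{l+1}\ge2$ for $l<k$. By induction, $|\hat y^l|\le1/2$ and the proximal step returns zero, so $\bar x^k=0$. If $\beta_1<2k$, then
\[
|\tilde x^{l+1}-\tilde x^l|\le\frac{3w\beta_{l+1}}{2\tau_l}\le\frac{6k}N .
\]
Since $\bar x^{l+1}=(1-\tau_l)\bar x^l+\tau_l\tilde x^{l+1}$, we get $|\bar x^k|\le6k^2/N\le1/2$. \qed

\end{document}
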